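\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\VPL}{V{\oplus}L}
\newcommand{\VP}{\mathit{VP}}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\SB}{\Sigma^{1,b}_0}
\newcommand{\Sound}{\mathrm{Sound}}
\newcommand{\Total}{\mathrm{Total}}
\newcommand{\ZC}{\mathrm{ZC}}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nonempty}{\mathit{nonempty}}
\newcommand{\fixvalues}{\mathit{fixvalues}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{The logical strength of Mal'tsev algorithm\\ on linear equations modulo 2}
\author{Claude}
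\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Bulatov and Dalmau solves constraint satisfaction problems with a Mal'tsev polymorphism in polynomial time. Gaysin proved its soundness in the bounded arithmetic $V^1$ and suggested that no weaker theory suffices for this algorithm.

We determine exactly what is needed for one template: linear equations modulo $2$ with at most six variables each. We follow Gaysin's formalization, with ties broken by least index, and omit one redundant subroutine call. Over the base theory $V^0$, the soundness of this algorithm is equivalent to the set of \emph{all} $\forall\SB$-theorems of $\VPL$, the theory for parity logspace. The statement that the algorithm has a run on every instance is equivalent to $\VP$, the theory for polynomial time.

Together with a recent theorem of Xiao, the first equivalence implies that the soundness tautologies require exponential-size $\AC[p]$-Frege proofs for every prime $p$. This includes $p=2$, although every unsatisfiable instance of the template has a short $\AC[2]$-Frege refutation.
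\end{abstract}

\section{Introduction}

A constraint satisfaction problem (CSP) asks for values of variables that satisfy a list of constraints, whose relations come from a fixed template. The problem is called Mal'tsev if these relations are preserved by an operation $\mu$ with $\mu(x,y,y)=\mu(y,y,x)=x$. The basic example is solving linear equations modulo $2$, where $\mu(x,y,z)=x+y+z$. Bulatov and Dalmau \cite{BD} gave a polynomial-time algorithm for all Mal'tsev CSPs, which we call Mal'tsev algorithm. It adds the constraints one at a time and maintains a small generating set of the solutions.

Gaysin \cite{Gaysin} formalized this algorithm in the theory $V^1$. The formalization shows two things: the run of the algorithm exists (\emph{totality}), and an instance rejected by a run has no solution (\emph{soundness}). It follows that unsatisfiable instances have short extended Frege refutations. Earlier, Soltys \cite{Soltys} had given short extended Frege proofs of the correctness of Gaussian elimination. The conclusion of \cite{Gaysin} expresses the belief that the theory cannot be weakened for the algorithms considered there. By a standard conservation theorem \cite{CN}, both statements are also provable in $\VP$, the minimal theory for polynomial time. So the question is whether one can go below $\VP$, and how far.

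Some lower bounds follow from hard instances, because a fixed run can be substituted into a proof of soundness. For equations modulo $2$, the bounded-depth Frege lower bounds for Tseitin formulas (see Atserias and Ochremiak \cite{AO}) rule out $V^0$. The recent $\AC[p]$-Frege lower bounds of Xiao \cite{Xiao} rule out $V^0$ with counting modulo an odd prime. Hard instances cannot rule out counting modulo $2$: every unsatisfiable instance has a short bounded-depth refutation from the parity axioms \cite{IS}.

In this paper we answer the question for the template $\Gamma$ of equations modulo $2$ with at most six variables. The algorithm breaks ties by least index, as in \cite{Gaysin}, and skips one redundant call; Section~\ref{sec:alg} gives the exact conventions. We prove the following.
\begin{enumerate}
\item Over $V^0$, soundness is equivalent to the set of all $\forall\SB$-theorems of the Cook--Fontes theory $\VPL$ (Theorem~\ref{thm:main}).
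\item For every prime $p$, including $p=2$, the soundness tautologies require exponential-size $\AC[p]$-Frege proofs (Theorem~\ref{thm:lower}, which uses \cite{Xiao}).
\item Over $V^0$, totality is equivalent to $\VP$, and computing the final generating set is P-complete (Theorem~\ref{thm:total}).
\end{enumerate}
Thus the existence of the run needs all of polynomial-time reasoning, as Gaysin expected. Soundness for $\Gamma$ can be proved in $\VPL$, which is weaker than $\VP$ unless ${\oplus}L=P$. It is nevertheless much stronger than anything needed to refute the instances. For example, it implies the pigeonhole principle and every $\forall\SB$-theorem of $\mathit{VNC}^1$, the theory associated with Frege proofs. The lower bounds apply to any theory that handles this algorithm for all Mal'tsev templates. We claim no upper bound for non-affine templates.

Completeness of a single universal statement for a theory goes back to Cook \cite{Cook}, and Avigad \cite{Avigad} found combinatorial tautologies that are complete for extended Frege. Our proof uses a translation in the style of Paris and Wilkie \cite{PW}, and the copying of subcircuits familiar from weakly skew circuits \cite{Toda}. The strength of linear extension variables in algebraic proofs was shown in \cite{IMP}. The P-completeness statement is an analogue of Vavasis's theorem on Gaussian elimination with partial pivoting \cite{Vavasis}.

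The paper is organized as follows. Section~\ref{sec:prelim} presents the theories and the algorithm. Section~\ref{sec:upper} proves soundness in $\VPL$. Section~\ref{sec:lower} describes the runs of the algorithm on homogeneous equations, derives a principle about XOR circuits from soundness, and shows that this principle yields all $\forall\SB$-theorems of $\VPL$. Section~\ref{sec:total} treats totality.

\section{Preliminaries}\label{sec:prelim}

\subsection{Theories $V^0$, $\VPL$ and $\VP$}

We use two-sorted bounded arithmetic as in \cite{CN}. A $\SB$-formula has bounded number quantifiers and no string quantifiers, and a $\forall\SB$-sentence is the universal closure of such a formula. The theory $V^0$ consists of the axioms $2$-BASIC and $\SB$-comprehension. It proves $\SB$-induction and has a universal conservative extension with symbols for the $\AC$ functions. The propositional translations $\|\varphi\|$ of a $\SB$-theorem $\varphi$ of $V^0$ have polynomial-size bounded-depth Frege proofs.

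The theory $\VP$ adds to $V^0$ the axiom that every monotone circuit has an evaluation on every input. It proves that a polynomially bounded iteration of an $\AC$ function exists \cite{CN}. The theory $\VPL$ of Cook and Fontes \cite{CF} adds to $V^0$ the existence of prefix parities of a string and of the sequence of powers of a matrix over $\F$. Its provably total functions are the ${\oplus}L$ functions. It has a conservative extension with symbols for these functions, in which induction and comprehension hold for $\SB$-formulas containing the new symbols. Moreover \cite[(1.4)]{CF},
\[
V^0\subseteq \mathit{VTC}^0\subseteq \mathit{VNC}^1\subseteq \VPL\subseteq \VP .
\]

The axiom of \emph{forward substitution} says that for every square matrix $\alpha$ and vector $\beta$ over $\F$ there is an array $Q$ with
\begin{equation}\label{eq:fs}
Q(i,0)=\beta(i),\qquad Q(i,j+1)=Q(i,j)+\alpha(i,j)\,Q(j,j)\quad(j<i).
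\end{equation}

\begin{lem}\label{lem:fs}
$\VPL$ is equivalent to $V^0$ with forward substitution.
\end{lem}
\begin{proof}
The array $Q$ lists the partial sums in the triangular system $v_i=\beta(i)+\sum_{j<i}\alpha(i,j)v_j$. Prefix parities and the entries of successive matrix powers are solutions of such systems. Conversely, let $A$ be the strictly lower triangular part of $\alpha$. The powers of $\left(\begin{smallmatrix}A&\beta\\0&1\end{smallmatrix}\right)$ give the sequence $v^{0}=0$, $v^{t+1}=\beta+Av^{t}$. By induction, $v^{t+1}$ and $v^{t}$ agree on the first $t$ coordinates. This gives a solution, and parity gives its partial sums.
\end{proof}

We use the following result only for Theorem~\ref{thm:lower}(2). Consider the graph with vertices $(i,j)$, $1\le i,j\le b$, edges $(i,j)\to(i,j+1)$ for $j<b$, and edges $(i,j)\to(j,i)$ for $i<j$. The Tseitin CNF $F_{b,q}$ says that some flow modulo $q$ has net outflow $1$ at $(1,1)$ and $0$ elsewhere.

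\begin{thm}[{\cite[Theorem 1.1]{Xiao}}]\label{thm:xiao}
Let $p$ be a prime, $q\in\{2,3\}\setminus\{p\}$, and $d\geq1$. Every depth-$d$ $\AC[p]$-Frege refutation of $F_{b,q}$ has size $\exp(\Omega(b^{1/(100d)}))$.
\end{thm}

\subsection{Formalization of Mal'tsev algorithm}\label{sec:alg}

The template $\Gamma$ consists of the relations $x_1+\dots+x_r=c$ over $\F$ with $1\le r\le6$, and $\mu(x,y,z)=x+y+z$. An instance $\Theta$ has variables $x_0,\dots,x_{n-1}$, where $n\ge1$, and a list of constraints $C_1,\dots,C_m$.

A \emph{slot} is a triple $(i,a,b)$ with $i<n$ and $a,b\in\F$. Slots are ordered by their codes $\langle i,a,b\rangle$ under the usual tupling function, which is strictly increasing in each argument. A \emph{table} $R$ fills some slots with \emph{entries} $R[i,a,b]\in\F^n$. Tables encode the compact representations of \cite{BD}.

The function $\nonempty(R,P)$ takes a table and a condition $P$ on at most seven coordinates. It returns a tuple that satisfies $P$ and is the value of a $\mu$-term of height at most $2^7$ over the filled slots. If there is no such tuple, it returns $\bot$. There are at most $2^7$ projections to these coordinates, so the projections of these terms are closed under $\mu$. We fix any $\AC$ function that, provably in $V^0$, meets this specification and obeys the \emph{least-index rule}:
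\begin{itemize}
\item if some entry satisfies $P$, the first such entry is returned;
\item otherwise, if some $\mu(R[s_1],R[s_2],R[s_3])$ satisfies $P$, the one with the least code $\langle s_1,s_2,s_3\rangle$ is returned.
\end{itemize}
The function in \cite{Gaysin} generates tuples in rounds and returns the one with the least identifier. It obeys this rule when identifiers are ranked by round first. Some such convention is needed, since a slot and a triple of slots can have the same code.

The function $\fixvalues(R,H,k)$ sets $U_0=R$, computes $U_1,\dots,U_k$, and returns $U_k$. The table $U_{j+1}$ has the following entries and no others.
\begin{itemize}
\item For $i\le j$, the slot $(i,H(i),H(i))$ receives $U_j[j,H(j),H(j)]$, if that slot is filled.
\item Let $i>j$ and $a\le b$, and suppose that $(i,a,b)$ and $(i,b,a)$ are filled in $U_j$. Let $T=\nonempty(U_j,\,x_j=H(j)\wedge x_i=a)$. If $T\neq\bot$, then $(i,a,b)$ receives $T$. If in addition $a<b$, then $(i,b,a)$ receives $\mu(T,U_j[i,a,b],U_j[i,b,a])$.
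\end{itemize}

The function $\nxt(R,C)$ builds a table $W$ by doing the following for each $k<n$.
\begin{itemize}
\item For $a\in\F$, let $H_a=\nonempty(R,\,C\wedge x_k=a)$. If $H_a\ne\bot$, set $W[k,a,a]=H_a$.
\item If $H_0\neq\bot$, let $H'=\nonempty(\fixvalues(R,H_0,k),\,C\wedge x_k=1)$. If $H'\ne\bot$, set $W[k,0,1]=H_0$ and $W[k,1,0]=H'$.
\end{itemize}
The algorithm starts with $R_0[i,a,b]=a\,e_i$, where $e_i$ is the $i$th unit vector, and sets $R_l=\nxt(R_{l-1},C_l)$. It rejects if $R_m$ is empty.

\begin{df}[Soundness and totality]
A \emph{run} consists of the tables $R_l$ and the tables $U_j$ of all calls of $\fixvalues$. Let $\mathrm{Comp}(\Theta,Y)$ be the $\SB$-formula saying that $Y$ is a run on $\Theta$. With $\Theta$ ranging over instances of CSP($\Gamma$), put
\begin{align*}
\Sound&:\quad \forall\Theta\,\forall Y\,\forall Z\ \big(\mathrm{Comp}(\Theta,Y)\wedge R_m=\emptyset\ \to\ Z\text{ is not a solution of }\Theta\big),\\
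\Total&:\quad \forall\Theta\,\exists Y\ \mathrm{Comp}(\Theta,Y).
\end{align*}
\end{df}
By induction, $V^0$ proves that the tables of a run are unique.

\begin{rem}
For a slot $(k,a,a)$, the function $\nxt$ in \cite{Gaysin} also calls $\fixvalues$ and tests whether a second witness exists. The test always succeeds, since $H_a$ is such a witness, and only $H_a$ is stored. We omit this test. This changes none of the tables $R_l$, but the tables of the omitted call are not part of our runs.
\end{rem}

\begin{rem}
The formalization in \cite{Gaysin} is written for binary constraints and then extended to any fixed arity. It takes the constraints in the order of the codes of their scopes, whereas we take a list, as in \cite{BD}. Any list, with repetitions, can be put in that form at arity seven. Pad each scope with new variables that the relation ignores, and choose the indices of the first variables of the scopes far enough apart to determine the order of the codes. Our proofs are unaffected by such variables.
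\end{rem}

\section{Soundness of Mal'tsev algorithm in theory $\VPL$}\label{sec:upper}

The proof in \cite{Gaysin} maintains that a table has the same signature as the solution set, an assertion that quantifies over strings. We replace it by an invariant that can be tested in ${\oplus}L$. Throughout this section we argue in $\VPL$. The least-index rule is not used.

\subsection{Good tables}

A table is \emph{well formed} if each entry $R[k,a,b]$ has $k$th coordinate $a$, and for each $k$ the slots $(k,0,1)$ and $(k,1,0)$ are either both empty or hold tuples that agree below $k$. In the second case $k$ is a \emph{pivot}, and $g_k$ denotes the sum of the two tuples. Put $\gen R=T+\mathrm{span}\{g_k\}$, where $T$ is the first entry, and put $\gen R=\emptyset$ if $R$ is empty.

Forward substitution writes any vector as a linear combination of the $g_k$ plus a remainder that vanishes at all pivots. This decomposition is unique, because the first nonzero coordinate of a nontrivial combination is the least pivot used in it. Hence membership in $\gen R$ is an ${\oplus}L$ predicate.

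\begin{df}[Good table]
A table $R$ is \emph{good} if it is well formed, all its entries lie in $\gen R$, and $(k,a,a)$ is filled whenever some entry has $k$th coordinate $a$.
\end{df}

This too is an ${\oplus}L$ predicate, so it may be used in induction. Say that a well-formed table \emph{represents} a set $A$ if its entries lie in $A$ and
\begin{enumerate}
\item[(a)] $(k,a,a)$ is filled whenever some element of $A$ has $k$th coordinate $a$;
\item[(b)] $k$ is a pivot whenever two elements of $A$ first differ at $k$.
\end{enumerate}

\begin{lem}\label{lem:good}
$\VPL$ proves the following for every good table $R$.
\begin{enumerate}
\item $R$ represents $\gen R$.
\item $\nonempty(R,P)$ returns an element of $\gen R$ satisfying $P$ if there is one, and $\bot$ otherwise.
\item Let $A$ be the set of elements of $\gen R$ that satisfy a given linear equation. If $W$ represents $A$, then $W$ is good and $\gen W=A$.
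\end{enumerate}
\end{lem}
\begin{proof}
(1) If all entries agree at $k$, then so do all elements of $\gen R$. This gives (a). The first nonzero coordinate of a nontrivial combination of the $g_k$ is a pivot, which gives (b).

(2) Values of terms lie in $\gen R$. Conversely, an element of $\gen R$ is reached from the first entry through partial sums, by steps $Z\mapsto\mu(Z,R[k,0,1],R[k,1,0])$. By induction, each partial sum agrees on the coordinates of $P$ with a term of height at most $2^7$.

(3) By (a), $W$ is empty exactly when $A$ is. Otherwise let $T$ be the first entry of $W$. Since $A$ is an affine subspace, $\gen W\subseteq A$. Given $Z\in A$, let $Y$ be the remainder of $Z+T$ with respect to $W$. Then $T+Y\in A$. If $Y\neq0$, its first nonzero coordinate is a pivot of $W$ by (b), which is impossible for a remainder. Thus $\gen W=A$, and $W$ is good by (a).
\end{proof}

\subsection{Correctness of the subroutines}

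\begin{lem}[Correctness of $\fixvalues$]\label{lem:fix}
$\VPL$ proves that if $R$ is good and $H\in\gen R$, then each table $U_j$ of a computation of $\fixvalues(R,H,k)$ is good, and $\gen{U_j}$ consists of the elements of $\gen R$ that agree with $H$ below $j$.
\end{lem}
\begin{proof}
Fix a tuple $Z$ as a parameter. We show by induction on $j$ that $U_j$ is good, that $H\in\gen{U_j}$, that all entries of $U_j$ agree with $H$ below $j$, and that the asserted membership condition holds for $Z$.

By Lemma~\ref{lem:good}(3), it suffices for the step that $U_{j+1}$ represents $A=\gen{U_j}\cap\{x_j=H(j)\}$. For $i>j$, the tuple $\mu(T,U_j[i,0,1],U_j[i,1,0])$ agrees with $T$ below $i$ and differs from it at $i$. So $U_{j+1}$ is well formed and its entries lie in $A$. At coordinates $i\le j$, all elements of $A$ agree with $H$, and the required slots are filled because $(j,H(j),H(j))$ is filled in $U_j$. At coordinates $i>j$, a slot required by (a) or (b) is filled in $U_j$ by Lemma~\ref{lem:good}(1), and the corresponding call of $\nonempty$ succeeds by Lemma~\ref{lem:good}(2).
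\end{proof}

\begin{lem}[Correctness of $\nxt$]\label{lem:next}
$\VPL$ proves that if $R$ is good and a computation of $\nxt(R,C)$ returns $W$, then $W$ is good and $\gen W$ is the set $A$ of elements of $\gen R$ that satisfy $C$.
\end{lem}
\begin{proof}
By Lemmas~\ref{lem:good}(2) and~\ref{lem:fix}, $W$ is well formed, has its entries in $A$, and satisfies (a). Suppose that $Z,Z'\in A$ first differ at $k$. Then $H_0\ne\bot$. The tuple $H_0+Z+Z'$ lies in $A$, agrees with $H_0$ below $k$, and has $k$th coordinate $1$. By the same lemmas $H'\neq\bot$, which proves (b). Now apply Lemma~\ref{lem:good}(3).
\end{proof}

\begin{thm}[Mal'tsev Upper Bound for $\Gamma$]\label{thm:upper}
$\VPL\vdash\Sound$.
\end{thm}
\begin{proof}
Let a run and a solution $Z$ be given. The table $R_0$ is good and $\gen{R_0}=\F^n$. By Lemma~\ref{lem:next} and induction on $l$, each $R_l$ is good and $Z\in\gen{R_l}$. Hence $R_m$ is not empty.
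\end{proof}

\section{Consequences of soundness over theory $V^0$}\label{sec:lower}

To apply $\Sound$ in $V^0$, we need instances whose entire run can be written down by an $\AC$ function.

\begin{notation}
The word \emph{constant} means bounded by a standard integer. The lists that we construct are indexed by tuples of constant length, ordered lexicographically, and have $\SB$-definable members. They therefore exist in $V^0$. Unused indices are filled with a dummy gate, an unconstrained variable, or a repetition of an earlier member.
\end{notation}

\subsection{Runs on homogeneous equations}\label{sec:runs}

A tuple \emph{covers} $i$ if its $i$th coordinate is $1$. An \emph{echelon family} is a family $G=(g_k)_{k\in K}$ of tuples, called \emph{generators}, such that the first coordinate covered by $g_k$ is $k$. The table $\Tab(G)$ has the following entries:
\begin{itemize}
\item the zero tuple in every slot $(i,0,0)$;
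\item the zero tuple in $(k,0,1)$ and $g_k$ in $(k,1,0)$, for $k\in K$;
\item the first generator that covers $i$, if there is one, in $(i,1,1)$.
\end{itemize}
Let $C$ be a homogeneous equation, and let $g_{k_1},\dots,g_{k_r}$, with $k_1<\dots<k_r$, be the generators that violate it. The echelon family $G^C$ is obtained by replacing $g_{k_s}$ with $g_{k_s}+g_{k_{s+1}}$ for all $s<r$ simultaneously, and deleting $g_{k_r}$. If there are no violators, $G^C=G$. This is an $\AC$ operation, since it refers only to the next violator.

\begin{lem}\label{lem:run}
$V^0$ proves the following. Let $G$ be an echelon family with $g_0=e_0$, and let $C$ be a homogeneous constraint that does not contain $x_0$. Then
\[
\nxt(\nxt(\Tab(G),C),C)=\Tab(G^C),
\]
and all tables in these two computations are given by $\AC$ functions of $G$ and $C$.
\end{lem}
\begin{proof}
Call a table \emph{close to $G$} if it fills the same slots as $\Tab(G)$ and has the same entries, with one exception. For $i>0$, the entry in $(i,1,1)$ may be any tuple $w$ with $w(0)=0$ such that each coordinate covered by $w$ is covered by some $g_k$ with $k\le i$. The table $\Tab(G)$ is close to $G$. The slot $(k,1,0)$ precedes $(i,1,1)$ when $k\le i$, so in a table close to $G$:
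\begin{equation}\label{eq:first}
\text{the first entry that covers a coordinate is the first generator that covers it.}
\end{equation}
The zero tuple occupies the first slot. It is therefore returned whenever it satisfies the condition, and in particular $H_0=0$ in every call below.

\emph{Step 1: if $R$ is close to $G$, then $\fixvalues(R,0,j)=\Tab((g_k)_{k\ge j})$ for $j\geq1$.}
Consider the passage from $U_j$ to $U_{j+1}$. Only the slots $(i,1,1)$ with $i>j$ need attention, and for them the condition is $x_j=0\wedge x_i=1$. For $j=0$, use \eqref{eq:first} and $g_0=e_0$. Let $j\geq1$. If some $g_k$ with $k>j$ covers $i$, the first one is returned. If $g_j$ is the only remaining generator that covers $i$, then all entries, and hence all terms, satisfy $x_j=x_i$, and $\bot$ is returned. If no remaining generator covers $i$, the slot is already empty.

\emph{Step 2: $\nxt(\Tab(G),C)$ is close to $G^C$.}
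By Step 1, the tuple $H'$ for a coordinate $k$ is chosen from $\Tab((g_i)_{i\ge k})$, where only $g_k$ covers $k$. If $k\notin K$, then $H'=\bot$. If $g_k$ satisfies $C$, then $H'=g_k$. Let $k=k_s$. A term satisfies $C\wedge x_k=1$ exactly when it has an odd number of occurrences of $g_k$ and an odd number of occurrences of later violators. For $s=r$ there is no such term. For $s<r$, a suitable triple consists of $g_k$, a later violator and a non-violator. By monotonicity of the code, the least one consists of $g_k$, $g_{k_{s+1}}$ and $0$. Thus the slots $(k,0,1)$ and $(k,1,0)$ are as in $\Tab(G^C)$.

Now consider a slot $(i,1,1)$. If a non-violating generator covers $i$, the first such generator is returned. It belongs to $G^C$ and has index at most $i$, as required. Suppose that no non-violator covers $i$. If all violators agree at $i$, then no term satisfies $C\wedge x_i=1$ and no member of $G^C$ covers $i$, so the slot is correctly left empty.

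In the remaining case, a suitable triple consists of two violators that differ at $i$ and a non-violator. The least one has value $w=g_{k_1}+g_{k_s}$, where $s$ is least with $g_{k_s}(i)\neq g_{k_1}(i)$. The new generator $g_{k_{s-1}}+g_{k_s}$ covers $i$, so $k_{s-1}\le i$. If $w$ covers $t$, then two consecutive violators among the first $s$ differ at $t$. Hence $t$ is covered by a member of $G^C$ with index at most $k_{s-1}\leq i$. Also $w(0)=0$, because $e_0$ is not a violator.

\emph{Step 3: if $R$ is close to $G^C$, then $\nxt(R,C)=\Tab(G^C)$.}
All members of $G^C$ satisfy $C$. By Step 1 and \eqref{eq:first}, each of them is returned to its slot $(k,1,0)$, and no further pivot appears. By \eqref{eq:first}, the slot $(i,1,1)$ receives the first generator that covers $i$, and stays empty if there is none.
\end{proof}

From now on $x_0$ is unconstrained and \emph{every homogeneous equation is listed twice in succession}. Since $R_0=\Tab((e_k)_{k<n})$, Lemma~\ref{lem:run} shows in $V^0$ that a run on such equations and the sequence of families under the steps $G\mapsto G^C$ are definable from one another.

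It is convenient to describe $G$ by columns. Introduce a formal \emph{parameter} $p_k$ for each $k$, ordered by index. The \emph{form} of the variable $x_i$ is $\xi(x_i)=\sum_{k\in K}g_k(i)\,p_k$. The form of an equation is the sum of the forms of its variables, which is $p_{k_1}+\dots+p_{k_r}$. Passing to $G^C$ applies the following simultaneous substitution to all forms:
\begin{equation}\label{eq:sub}
p_{k_1}\mapsto p_{k_1},\qquad p_{k_s}\mapsto p_{k_{s-1}}+p_{k_s}\quad(1<s<r),\qquad p_{k_r}\mapsto p_{k_{r-1}}.
\end{equation}
For $r=1$ the substitution is $p_{k_1}\mapsto0$. A variable that has not yet occurred in an equation is \emph{fresh}. By induction, the form of a fresh variable is its own parameter, and this parameter occurs in no other form.

\subsection{Zero certificates for XOR circuits}

An \emph{XOR circuit} has gates $0,\dots,s$. Gate $0$ is the input, and each gate $i\geq1$ has two predecessors $j(i),k(i)<i$, possibly equal. Its \emph{gate form} is $E_i=y_i+y_{j(i)}+y_{k(i)}$.

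\begin{df}[Zero certificate]
A \emph{zero certificate} is a list of gates $z_1,\dots,z_t$ with sets $I_l\subseteq\{1,\dots,s\}$, $1\le|I_l|\le6$, such that for each $l$ the linear form $y_{z_l}+\sum_{i\in I_l}E_i$ contains only variables $y_{z_{l'}}$ with $l'<l$. The principle $\ZC$ states that no zero certificate contains the input gate.
\end{df}

The principle is true, because on input $1$ every listed gate evaluates to $0$. However, the evaluation is not among the given data, and $V^0$ cannot compute it. We construct an instance with an explicit run and an explicit solution, such that the coefficients of this solution in terms of the generators would be the values of the gates.

\begin{lem}\label{lem:zc}
$V^0+\Sound\vdash\ZC$.
\end{lem}
\begin{proof}
Suppose that a zero certificate contains gate $0$. Take variables in the order
\[
x_0<b_0<b_1<\dots<b_s<u_s<c_s<v_s<\dots<u_1<c_1<v_1<u_0<c_0 .
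\]
The instance begins with $b_0+u_0+c_0=0$. For $h=1,\dots,s$, it continues with
\begin{equation}\label{eq:gate}
u_{k(h)}+b_h+c_h+v_h=0,\qquad u_{j(h)}+c_h+u_h=0 .
\end{equation}
Then come the equations $\sum_{i\in I_l}b_i=0$ for $l=1,\dots,t$, and finally $b_0=1$. Setting $b_0=c_0=1$ and all other variables to $0$ gives a solution. We exhibit a rejecting run by giving all forms at all times.

Suppose that the gates up to $h$ have been processed. For $i\le h$, let $L_i=p_{b_i}$. Let $L_i'$ be the parameter of the first variable in the set
\[
\{u_i\}\cup\{v_g: 1\le g\le h,\ k(g)=i\}\cup\{c_g:1\le g\le h,\ j(g)=i\}.
\]
We claim that $\xi(b_0)=L_0$, $\xi(c_0)=L'_0$, $\xi(u_i)=L_i+L'_i$ for $0\le i\le h$, and
\begin{equation}\label{eq:forms}
\begin{gathered}
\xi(b_i)=L_i+L_{j(i)}+L_{k(i)},\qquad \xi(v_i)=L'_i+L'_{j(i)}+L'_{k(i)},\\
\xi(c_i)=L_i+L'_i+L_{j(i)}+L'_{j(i)}
\end{gathered}
\end{equation}
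for $1\le i\le h$. For $h=0$ this follows directly from \eqref{eq:sub}.

For the step to $h$, write $j,k,b,u,c,v$ for $j(h),k(h),b_h,u_h,c_h,v_h$. The first equation in \eqref{eq:gate} has the form $L_k+p_b+p_c+p_v+L'_k$, with the parameters in increasing order. In the forms of previously used variables, \eqref{eq:sub} only replaces $L'_k$ by $p_v$, which is the new $L'_k$. The new forms are
\[
\xi(b)=L_k+p_b,\qquad \xi(c)=p_b+p_c,\qquad \xi(v)=p_c+L'_k .
\]
The second equation therefore has the form $L_j+p_b+p_u+p_c+L'_j$, again in increasing order. The substitution replaces $L'_j$ by $p_c$, which is the new $L'_j$. With $L_h=p_b$ and $L'_h=p_u$, it also maps
\[
p_b\mapsto L_j+L_h,\qquad p_u\mapsto L_h+L'_h,\qquad p_c\mapsto L'_h+L'_j .
\]
This proves the claim, also when $j=k$.

Next, we claim that after $l$ certificate equations the forms are those for $h=s$ with $L_{z_1},\dots,L_{z_l}$ replaced by $0$. Indeed, the form $\xi(b_i)$ in \eqref{eq:forms} is $E_i$ written in the parameters $L_0,\dots,L_s$. So the $l$th certificate equation has the form $L_{z_l}$, or the form $0$ if $z_l$ was listed before. In the first case the substitution is $L_{z_l}\mapsto0$, and in the second case nothing changes.

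These descriptions are $\SB$ in the circuit and the certificate. By Lemma~\ref{lem:run}, the run up to the last constraint exists. At that point $\xi(b_0)=0$, so no entry covers $b_0$. For the constraint $b_0=1$, every call of $\nonempty$ returns $\bot$, and the last table is empty. This contradicts $\Sound$.
\end{proof}

\subsection{From zero certificates to theory $\VPL$}

In this subsection we work in a model $\mathcal M$ of $V^0+\ZC$. We use the same symbol for a gate and its variable. A \emph{linear derivation} from a circuit is a list of linear forms, each with a constant number of variables, and each the sum of a constant number of gate forms and earlier members.

\begin{lem}\label{lem:linear}
No linear derivation contains $y_0$.
\end{lem}
\begin{proof}
Suppose that one does. After inserting partial sums, each member is a gate form or the sum of two earlier members, and has at most $w$ variables for some constant $w$. Identify a linear form with its set of gates. Add the gates
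\[
\sigma_\emptyset=y_0+y_0,\qquad \sigma_S=\sigma_{S\setminus\{i\}}+y_i\quad(i=\max S,\ |S|\le2w),
\]
and, for $|S|,|T|\le w$, the gates $\eta_{S,T}=\sigma_S+\sigma_T$ and $\rho_{S,T}=\eta_{S,T}+\sigma_{S\triangle T}$. Then
\[
D_{S,T}=\rho_{S,T}+\sigma_S+\sigma_T+\sigma_{S\triangle T}
\]
is a sum of two gate forms. We build a zero certificate.

First list $\sigma_\emptyset$, which equals its own gate form. Next list all $\rho_{S,T}$ in the order of $|S|+|T|$. For $S=T=\emptyset$, use $D_{\emptyset,\emptyset}$. Otherwise $i=\max(S\cup T)$ belongs to exactly two of $S$, $T$, $S\triangle T$, and is the maximum of both. Adding the gate forms of these two $\sigma$-gates to $D_{S,T}+D_{S\setminus\{i\},T\setminus\{i\}}$ gives $\rho_{S,T}+\rho_{S\setminus\{i\},T\setminus\{i\}}$. This uses at most six gate forms.

Then list $\sigma_S$ for each member $S$ of the derivation, in order. If $S$ is the sum of earlier members $S_1$ and $S_2$, use $D_{S_1,S_2}$. If $S=E_i$, add $E_i$ to the at most three gate forms that lead from $\sigma_\emptyset$ to $\sigma_S$; the result is $\sigma_S+\sigma_\emptyset$. Finally list the input gate, using the gate form $\sigma_{\{0\}}+\sigma_\emptyset+y_0$. This contradicts $\ZC$.
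\end{proof}

Now give the input the value $y_0=1$. A \emph{local derivation} from a circuit is a list of Boolean conditions, each on a constant number of gates, and each implied by a constant number of equations $E_i=0$ and earlier conditions. The conditions need not be linear.

\begin{lem}\label{lem:local}
No local derivation contains the false condition.
\end{lem}
\begin{proof}
Write each condition as $f=0$, where $f$ is a multilinear polynomial in $y_1,\dots,y_s$ over $\F$, and compute modulo $y_i^2=y_i$. Let the constant $w$ bound the total number of variables in any inference. If $f$ is inferred from $f_1,\dots,f_r$, then $f\prod_i(1+f_i)=0$. Hence $f=\sum_i q_if_i$ for polynomials $q_i$ in the variables of that inference.

The \emph{top} of a monomial is the largest index of its variables, and the top of $1$ is $0$. Put $\lambda_h=y_{j(h)}+y_{k(h)}$, so that $y_h=E_h+\lambda_h$. Define a new circuit with a gate $[M]$ for each monomial $M$ of degree at most $2w+1$, ordered by top. Its input is $[1]$. If $M=M'y_h$, where $M'$ has top below $h$, the predecessors of $[M]$ are $[M'y_{j(h)}]$ and $[M'y_{k(h)}]$. Extend the brackets linearly. The gate forms of the new circuit are then exactly the forms $[M'E_h]$, where $M'$ has degree at most $2w$ and top below $h$. We give a linear derivation from this circuit.

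First derive $[ME_i]$ for all $i$ and all $M$ of degree at most $2w$, in the order of the top $h$ of $M$. If $h<i$, this is a gate form. Otherwise write $M=M'y_h$ as above. If $h=i$, then $E_i^2=E_i$ gives $ME_i=M'(1+\lambda_i)E_i$, which yields a sum of at most three gate forms. If $h>i$, then
\[
ME_i=(M'E_i)E_h+(M'\lambda_h)E_i .
\]
The first summand yields at most three gate forms, and the second at most two forms already derived.

Next, for each condition $f$ in turn, derive $[Mf]$ for all $M$ of degree at most $w$, again in the order of the top. For $M=1$, use $f=\sum_iq_if_i$. For $M=M'y_h$, use
\[
Mf=(M'f)E_h+(M'\lambda_h)f .
\]
Since $M'f$ has degree at most $2w$, the first summand yields a constant number of forms from the previous paragraph. In the second, $f$ is multiplied by monomials of degree at most $w$ and smaller top.

For the false condition $f=1$ we would derive $[1]$, contrary to Lemma~\ref{lem:linear}.
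\end{proof}

\begin{lem}\label{lem:skew}
Let an XOR circuit be given, with a list of new variables. Suppose that each new variable is defined as the sum of two earlier variables, old or new, or as the product of an earlier variable and an old gate. Then the circuit extends to an XOR circuit that has a gate for each new variable and from which all the definitions are locally derivable.
\end{lem}
\begin{proof}
Add a gate $o=y_0+y_0$. A sum is an ordinary gate. For a definition $t=t'y_i$, append a copy $y'_0,\dots,y'_s$ of the old circuit in which the input is replaced by the gate $y'_0=t'+o$, and take $y'_i$ for $t$. The conditions $y'_g=t'y_g$ are derived for $g=0,\dots,s$ in turn, each from two gate equations and at most two earlier conditions.
\end{proof}

\begin{lem}\label{lem:complete}
$V^0+\ZC$ proves every $\forall\SB$-theorem of $\VPL$.
\end{lem}
\begin{proof}
Suppose that $\mathcal M\models\neg\varphi(\bar a,\bar X)$, where $\varphi$ is $\SB$. We construct a model of $\VPL$ in which $\varphi$ also fails.

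Choose $n\ge2$ in $\mathcal M$ above $\bar a$ and the lengths of $\bar X$. For standard $c\geq1$, let $\mathcal N_c$ be the one-sorted structure on $[0,n^c]$ with equality, order, the successor relation, the graphs of addition and multiplication, predicates $\bar X$, and constants $0,n,\bar a$. Call this language the \emph{base language}. Extend it in $\omega$ rounds: for all formulas $\alpha(i,j,\bar z)$ and $\beta(i,\bar z)$ obtained so far, add a relation symbol $Q(i,j,\bar z)$. Let $\mathcal T$ consist of
\begin{itemize}
\item the base sentences that hold in $\mathcal N_c$ for all sufficiently large $c$;
\item the recursion equations \eqref{eq:fs} for each $Q$, written with the successor relation;
\item successor induction for all formulas of the extended language.
\end{itemize}

\emph{The theory $\mathcal T$ is consistent.} Otherwise, fix a finite Hilbert-style derivation of a contradiction, using $\neg$, $\wedge$ and $\forall$. Fix $c$ such that the base axioms in it hold in $\mathcal N_c$, and put $N=n^c$. Close the set of its lines under taking subformulas, and under passing from an atom with the symbol $Q$ to $Q(i,j,\bar z)$ and the associated $\alpha$ and $\beta$. The resulting set of formulas is finite. An \emph{instance} of one of them is obtained by replacing its constants by their values and its free variables by elements of $[0,N]$.

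In $\mathcal M$ we build an XOR circuit with a gate $[\psi]$ for each instance $\psi$, where identical sentences get the same gate. A base atom gets the input gate if it is true in $\mathcal N_c$, and a zero gate otherwise. The other gates are defined by
\begin{gather*}
[\neg\psi]=1+[\psi],\qquad [\psi\wedge\chi]=[\psi][\chi],\\
\pi_0=[\psi(0)],\qquad \pi_{a+1}=\pi_a\,[\psi(a+1)],\qquad [\forall x\,\psi]=\pi_N,\\
[Q(i,0)]=[\beta(i)],\qquad [Q(i,j+1)]=[Q(i,j)]+[\alpha(i,j)]\,[Q(j,j)]\quad(j<i).
\end{gather*}
Here the parameters $\bar z$ are suppressed, and $[Q(i,j)]$ is a zero gate for $j>i$. We treat subformulas before formulas, and $\alpha,\beta$ before $Q$. In each of these finitely many stages, every product has a factor from an earlier stage. So a constant number of applications of Lemma~\ref{lem:skew} gives a circuit from which all the definitions are locally derivable.

Following the partial products $\pi_a$, we can locally derive $[\forall x\,\psi]\to[\psi(a)]$ for every $a$. In the same way, from the conditions $\gamma\to[\psi(a)]$ for all $a\le N$, we can derive $\gamma\to[\forall x\,\psi]$. We now derive $[\theta]=1$ for all instances of each line $\theta$ in turn.
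\begin{itemize}
\item A propositional axiom or an application of modus ponens needs one local inference. The quantifier axiom and the generalization rule are covered by the two facts just stated.
\item The atom $a=a$ has the input gate. In $a=b\to(\psi(a)\to\psi(b))$, either $a=b$ has a zero gate, or $\psi(a)$ and $\psi(b)$ have the same gate.
\item The recursion equations follow from the definitions of the gates.
\item For an induction axiom, let $\gamma$ be the gate of its hypothesis. Derive $\gamma\to[\psi(a)]$ for $a=0,\dots,N$ successively, and then $\gamma\to[\forall x\,\psi]$.
\item For a fixed base formula, the truth of its instances in $\mathcal N_c$ is $\SB$-definable in $\mathcal M$. Going through its subformulas, derive that each of their gates and partial products equals the corresponding truth value. This handles the base axioms.
\end{itemize}
There are finitely many blocks of inferences, and each is $\SB$-definable. So $\mathcal M$ contains a local derivation of the false condition, contrary to Lemma~\ref{lem:local}.

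\emph{A model of $\VPL$.} Let $\mathcal K\models\mathcal T$. As numbers, take the elements of $\mathcal K$ that are at most $n^e$ for some standard $e$. The base axioms ensure that these powers exist, and that the numbers are closed under addition and multiplication and satisfy the number axioms of $2$-BASIC. As strings, take the sets that are definable in $\mathcal K$ with parameters and bounded by a number. By induction, each nonempty string has a maximum, which defines its length. A $\SB$-formula with parameters translates into a formula of $\mathcal K$, so comprehension holds. The symbols $Q$ give forward substitution. By Lemma~\ref{lem:fs} we have a model of $\VPL$. Finally, $\neg\varphi(\bar a,\bar X)$ translates into a base sentence that holds in $\mathcal N_c$ for all large $c$, so it holds in this model.
\end{proof}

\subsection{Mal'tsev Lower Bound}

Theorem~\ref{thm:upper} and Lemmas~\ref{lem:zc} and~\ref{lem:complete} give the main result.

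\begin{thm}[Strength of soundness]\label{thm:main}
For the template $\Gamma$ and the algorithm of Section~\ref{sec:alg}, a theory containing $V^0$ proves $\Sound$ if and only if it proves all $\forall\SB$-theorems of $\VPL$.
\end{thm}

Write $\Sound$ so that $n$ and $m$ are number variables and the strings are accessed only through their bits. Let $\tau_N$ be the conjunction of its propositional translations for $n,m\le N$. This is a tautology of constant depth and size $N^{O(1)}$.

\begin{thm}[Mal'tsev Lower Bound]\label{thm:lower}
For the template $\Gamma$ and the algorithm of Section~\ref{sec:alg}, the following hold.
\begin{enumerate}
\item If $\varphi$ is a $\SB$-theorem of $\VPL$, then $\|\varphi\|$ has polynomial-size bounded-depth Frege derivations from substitution instances of the formulas $\tau_N$.
\item For every prime $p$ and every $d$ there is $\varepsilon>0$ such that, for all large $N$, every depth-$d$ $\AC[p]$-Frege proof of $\tau_N$ has size at least $2^{N^\varepsilon}$.
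\end{enumerate}
\end{thm}
\begin{proof}
(1) By Theorem~\ref{thm:main}, $V^0+\Sound\vdash\varphi$. Apply Herbrand's theorem in the universal conservative extension of $V^0$. It shows that $\varphi$ follows from finitely many instances of $\Sound$ whose arguments are $\AC$ functions of the free variables of $\varphi$. The number arguments are bounded by a term $t$, and the string arguments have $\SB$ bit definitions. Hence $V^0$ proves an implication to $\varphi$ from finitely many formulas asserting soundness for all $n,m\le t$, with $\SB$-formulas substituted for the bits. Translate this implication. Its antecedents follow from substitution instances of $\tau_N$, for any $N\geq t$, by derivations of size polynomial in $N$ and the size of $\|\varphi\|$.

(2) Choose $q\in\{2,3\}\setminus\{p\}$. The unsatisfiability of $F_{b,q}$ is a $\SB$-statement about $b$ and an assignment. It is provable in $\mathit{VTC}^0\subseteq\VPL$ by summing the vertex equations. Let $t(b)$ be the polynomial bound from (1). Given $N$, choose $b=N^{\Omega(1)}$ with $b\le N$ and $t(b)\le N$. By substitution and (1), a depth-$d$ proof of $\tau_N$ of size $S$ gives a constant-depth $\AC[p]$-Frege refutation of $F_{b,q}$ of size $(SN)^{O(1)}$. Now apply Theorem~\ref{thm:xiao}.
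\end{proof}

\section{Totality of Mal'tsev algorithm and theory $\VP$}\label{sec:total}

The substitution \eqref{eq:sub} depends on which parameters occur in the form of an equation. We use this dependence to simulate Boolean gates.

\subsection{Simulation of circuits}

A \emph{layered NOR circuit} has layers $0,\dots,d$. Each gate $g$ of layer $t$ has a set $I(g)$ of at most two inputs in layer $t-1$, and $I(g)=\emptyset$ if $t=0$. An \emph{evaluation} gives $g$ the value $1$ exactly when all its inputs have the value $0$.

\begin{lem}\label{lem:nor}
$V^0+\Total$ proves that every layered NOR circuit has an evaluation.
\end{lem}
\begin{proof}
Give each gate $g$ five variables $f_g,w_g,w'_g,h'_g,h_g$. For the gates of layer $t$, let the block $F_t$ consist of the $f_g$, the block $W_t$ of the adjacent pairs $w_g<w'_g$, and the block $S_t$ of the adjacent pairs $h'_g<h_g$. Order the blocks from left to right as
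\[
x_0<F_d<W_d<F_{d-1}<S_d<W_{d-1}<\dots<F_0<S_1<W_0<S_0 ,
\]
so that $S_t$ lies between $F_{t-1}$ and $W_{t-1}$ for $t\geq1$. We process the gates layer by layer, starting with layer $0$. Within a block, gates that are processed later lie further left. Gate $g$ contributes the equations
\begin{align}
f_g+h_g+\textstyle\sum_{j\in I(g)}w_j&=0,\label{eq:n1}\\
w_g+w'_g+h'_g+h_g&=0,\label{eq:n2}
\end{align}
each listed twice. By $\Total$ there is a run, and by Section~\ref{sec:runs} it gives all forms at all times. Define $\val(g)$ as the coefficient of $p_{f_g}$ in $\xi(w_g)$ just after \eqref{eq:n2}.

While layer $t$ is processed, the \emph{head} of a form is its part in the parameters to the left of $S_t$. We prove the following by $\SB$-induction over the gates.
\begin{enumerate}
\item[(i)] For each gate $j$ of layer $t-1$, the head of $\xi(w_j)$ is zero if $\val(j)=0$, and has last parameter $p_{f_j}$ if $\val(j)=1$.
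\item[(ii)] For each processed gate $g$ of layer $t$, $\val(g)$ is the NOR of the values of its inputs, and $\xi(w_g)=\val(g)\,p_{f_g}+p_{w_g}$. The parameters that occur in this form occur only in forms of the five variables of $g$.
\end{enumerate}
When a layer is finished, (ii) gives (i) for the next layer, because $S_{t+1}$ separates $F_t$ from $W_t$.

Consider the next gate $g$. In the form of \eqref{eq:n1}, the first parameter outside the head belongs to the fresh variable $h_g$. In the form of \eqref{eq:n2}, it belongs to the fresh variable $h'_g$. So, in the form of any other variable, \eqref{eq:sub} replaces parameters outside the head by parameters outside the head. It fixes each parameter of the head or adds an earlier parameter to it. A zero head therefore stays zero, and a nonzero head keeps its last parameter. This preserves (i). Statement (ii) is preserved for the earlier gates, because the parameters it mentions occur in the form of neither equation.

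The first parameter in the form of \eqref{eq:n1} is $p_{f_g}$, since $f_g$ is fresh and lies to the left of all variables used so far. Let $q$ be the last parameter of the head of this form. If all inputs of $g$ have value $0$, then $q=p_{f_g}$ by (i). Otherwise $q=p_{f_j}$, where $f_j$ is rightmost among the inputs $j$ of value $1$; by (i), this parameter cannot cancel. After \eqref{eq:n1}, the head of $\xi(h_g)$ is $q$. So the form of \eqref{eq:n2} has head $q+p_{w_g}+p_{w'_g}$.

If $q=p_{f_g}$, then $q$ precedes $p_{w_g}$, and \eqref{eq:sub} gives $\xi(w_g)=p_{f_g}+p_{w_g}$. Otherwise $q$ lies to the right of $W_t$, and $\xi(w_g)=p_{w_g}$. Thus $\val(g)$ is correct. In both cases, $p_{w_g}$ enters only one further form, that of $w'_g$. In the first case, $p_{f_g}$ enters only the forms of $h_g$ and $w_g$. This proves (ii) for $g$. Hence $\val$ is an evaluation, and it exists by comprehension.
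\end{proof}

\subsection{Totality Lower Bound}

\begin{thm}[Strength of totality]\label{thm:total}
For the template $\Gamma$ and the algorithm of Section~\ref{sec:alg}, the theories $V^0+\Total$ and $\VP$ are equivalent. Moreover, computing a specified bit of the last table $R_m$ is P-complete under $\AC$ reductions.
\end{thm}
\begin{proof}
A run is a polynomially bounded iteration of an $\AC$ function, so $\VP\vdash\Total$.

Conversely, $V^0$ converts a monotone circuit with a given input into a layered NOR circuit. Replace each gate of large fan-in by a chain of binary gates. Use two new layers for each binary gate, and carry the earlier values forward by double negation. The constants are a gate without inputs and its negation. An evaluation of the new circuit gives one of the old circuit. So Lemma~\ref{lem:nor} yields the axiom of $\VP$.

If we end the instance of Lemma~\ref{lem:nor} after the equations of the output gate $g$, then $\val(g)$ is coordinate $w_g$ of $R_m[f_g,1,0]$. This reduces the circuit value problem to a bit of the last table.
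\end{proof}

\section{Conclusion}

For linear equations modulo $2$ with at most six variables, and with the conventions of Section~\ref{sec:alg}, we have determined the strength of both parts of the formalization of Mal'tsev algorithm. Over $V^0$, totality is equivalent to $\VP$, and soundness is equivalent to the $\forall\SB$-theorems of $\VPL$. In particular, the soundness tautologies are exponentially hard for $\AC[2]$-Frege, while each unsatisfiable instance is easy for it.

It remains open whether soundness is provable below $\VP$ for every Mal'tsev template, and what the corresponding answers are for Dalmau's algorithm for generalized majority-minority operations. Our lower bounds use the least-index rule, whereas the upper bound does not. It would be interesting to know whether soundness becomes provable with parity alone for some other rule, or for the recent algorithm of Lagerkvist \cite{Lagerkvist}, which avoids $\fixvalues$.

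\end{document}
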